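\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\xb}{\bm{x}}
\newcommand{\Xb}{\bm{X}}
\newcommand{\Yb}{\bm{Y}}
\newcommand{\db}{\bm{\delta}}
\newcommand{\Norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Approximate Nash Property for Pure Jump
Mean-field Games with Smooth Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
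\maketitle

\begin{abstract}
We consider $N$ players who move in $\RR^d$ by jumps of bounded intensity and
interact through their empirical measure. By a theorem of Basna, Hilbert and
Kolokoltsov, a consistent solution of the limiting game yields an
$\epsilon$-Nash equilibrium with $\epsilon$ of order
$N^{-1/(2+d)}+\epsilon(N)$, where $\epsilon(N)$ is the error in the feedback.
We give a short proof, which estimates first and second differences of the
$N$-player payoff and then compares with independent players. We assume that
the jump kernel and the payoffs are Lipschitz continuous in the control and
uniformly bounded together with two variational derivatives, and that the
initial distribution is matched to order $1/N$ in total variation. The proof
improves the term $N^{-1/(2+d)}$ to $1/N$ when a deviating player uses her own
state, and to $\sqrt{(\log N)/N}$ when she uses the history of all players.
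\end{abstract}

\noindent 60J76, 91A16.

\noindent{\bf Keywords}: Mean-field games, pure jump Markov process,
$\epsilon$-Nash equilibrium, bounded differences, Lindeberg replacement.

\section{Introduction}

Mean-field game theory replaces a game between many similar agents by a control
problem for one agent, who plays against a deterministic flow of measures. The
theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and
Caines \cite{HMC}. The replacement is justified by showing that, if all agents
of the finite game adopt the limiting strategy, none of them can gain much by
abandoning it.

Here the agents move by jumps. A player at $x\in\RR^d$ who faces the
distribution $\rho$ and applies the control $u$ is governed by the generator
\begin{equation}\label{gen}
 \Ab[t,\rho,u]f(x)=\int_{\RR^d}\bigl(f(y)-f(x)\bigr)\,\nu(t,x,\rho,u,dy).
\end{equation}
In the $N$-player game $\rho$ is the empirical measure
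$\mu^N_t=\frac1N\sum_j\delta_{X^j_t}$, and player $j$ seeks to maximize
\begin{equation}\label{payoff}
 \EE\Bigl[\int_0^T J(t,X^j_t,\mu^N_t,u^j_t)\,dt+V^T(X^j_T,\mu^N_T)\Bigr].
\end{equation}
A consistent solution of the limiting game is a flow $\mu_t$ together with a
feedback $\Gamma(t,x)$ which is optimal against this flow and reproduces it.
The main theorem of Basna, Hilbert and Kolokoltsov \cite[Theorem 5.7]{BHK}
assumes such a solution. It concludes that $\Gamma$ is an $\epsilon$-Nash
equilibrium with $\epsilon$ of order
\begin{equation}\label{old}
 \bigl(N^{-1/(2+d)}+\epsilon(N)\bigr)\bigl(\Norm{J}+\Norm{V^T}+1\bigr).
\end{equation}
The norms are of $C^2$ type, and $\epsilon(N)$ bounds the change in the
feedback when the empirical flow is substituted for the limiting one. Their
proof differentiates the non-linear flow of the kinetic equation twice and
compares its Koopman propagator with the $N$-player propagator. It also needs
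the sensitivity of the HJB equation in the measure, and a smoothing of the
feedback by lattice projection and mollification.

Our proof needs none of these steps. It rests on two facts about functions of
$N$ variables. First, moving one opponent changes the expected payoff of a
player by $O(1/N)$, and the mixed effect of moving two opponents is $O(1/N^2)$.
This follows from the product rule and Gronwall's lemma. Second, when a
function with such differences is evaluated at \emph{independent} players,
their empirical measure can be replaced by its mean at an expected cost
$O(1/N)$. Dynkin's formula links the two facts. The result, Theorem~\ref{main},
gives \eqref{old} with $1/N$ in place of $N^{-1/(2+d)}$, up to a constant
factor, for the deviations $\gamma(t,X^j_t)$ treated in \cite{BHK}. It requires
a consistent solution, uniform bounds on the data and on two variational
derivatives, Lipschitz continuity in the control, and an initial error of order
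$1/N$. Remarks~\ref{compare} and~\ref{recover} compare it with the wording of
\cite{BHK}.

The order $1/N$ is familiar from arguments which differentiate the non-linear
flow, see Kolokoltsov, Li and Yang \cite{KLY} and, for finite state spaces,
\cite{BHK0}. For finite state spaces Cecchin and Fischer \cite{CF} give a
coupling proof with order $N^{-1/2}$. That proof does not carry over directly.
Our data are Lipschitz continuous only in total variation, and in this norm an
empirical measure has distance $2$ from every non-atomic law. Lim and Zhang
\cite{LZ} prove propagation of chaos for uncontrolled jump systems under a
second order difference condition on the kernel. They use relative entropy, and
therefore work with densities.

Both ingredients of our proof have precedents. First differences of $N$-player
value functions on finite state spaces were estimated by Gomes, Mohr and Souza
\cite{GMS} and by Carmona and Wang \cite{CW}. In cooperative control of
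diffusions, Jackson and Lacker \cite{JL} pass to independent players by means
of mixed second derivatives of the $N$-player value function. Exchanging Dirac
masses for their laws one at a time is Lindeberg's method. It is applied to
functionals of empirical measures by Jourdain and Tse \cite{JT}, see also
\cite{GHW}. In Lemma~\ref{average} the functional itself is allowed to depend
weakly on the sample.

The paper is organized as follows. Section~2 contains the hypotheses on the
data and the replacement lemma. Section~3 estimates differences of solutions of
the $N$-player backward equation. Section~4 describes the limiting control
problem, and Section~5 proves the $\epsilon$-Nash property. The Appendix treats
deviations that use the history of all players, and gives two examples.

\section{Preliminary Results}

Let $\PP$ be the set of probability measures on $\RR^d$, with the
$\sigma$-field generated by the maps $\rho\mapsto\rho(B)$. We write
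$(f,\zeta)=\int f\,d\zeta$ and
$\Norm{\zeta}^*=\sup_{\Norm{f}_\infty\le1}|(f,\zeta)|$. The control set
$U\subset\RR^m$ is compact, and $\UU$ is the class of feedback laws, that is,
of Borel maps $\gamma:[0,T]\times\RR^d\to U$. The positive kernel $\nu$ and the
functions $J$, $V^T$ are jointly measurable. Throughout, $N\ge2$.

\begin{definition}\label{C2}
For $F:\PP\to\RR$ we write $\Norm{F}_{C^2}\le b$ if there are measurable
variational derivatives $\db F(\rho;x)$ and $\db^2F(\rho;x,y)$ such that
$|F|,|\db F|,|\db^2F|\le b$ and, whenever $\rho,\rho+\zeta\in\PP$,
\begin{align*}
 F(\rho+\zeta)-F(\rho)
   &=\int_0^1\bigl(\db F(\rho+\theta\zeta;\cdot),\zeta\bigr)\,d\theta,\\
 \db F(\rho+\zeta;x)-\db F(\rho;x)
   &=\int_0^1\bigl(\db^2F(\rho+\theta\zeta;x,\cdot),\zeta\bigr)\,d\theta .
\end{align*}
\end{definition}

In this case $F$ and $\db F(\cdot\,;x)$ are Lipschitz continuous with constant
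$b$. Hence, if all arguments lie in $\PP$, the first identity gives
\begin{align}
 |F(\rho+\zeta)-F(\rho)|&\le b\Norm{\zeta}^*,\label{T1}\\
 |F(\rho+\zeta)-F(\rho)-(\db F(\rho;\cdot),\zeta)|
   &\le \tfrac b2(\Norm{\zeta}^*)^2,\label{T2}\\
 |F(\rho+\zeta+\zeta')-F(\rho+\zeta')-F(\rho+\zeta)+F(\rho)|
   &\le b\Norm{\zeta}^*\Norm{\zeta'}^*.\label{T3}
\end{align}

\medskip\noindent{\bf Hypothesis A}\nopagebreak

\smallskip\noindent
There are constants $K,M\ge1$ such that for all $t,x,\rho,u,u'$:
\begin{itemize}
\item (A1) $\Norm{(f,\nu(t,x,\cdot,u))}_{C^2}\le K\Norm{f}_\infty$ for every
bounded Borel function $f$;
\item (A2) $\Norm{J(t,x,\cdot,u)}_{C^2}\le M$ and
$\Norm{V^T(x,\cdot)}_{C^2}\le M$;
\item (A3) $\Norm{\nu(t,x,\rho,u)-\nu(t,x,\rho,u')}^*
 +|J(t,x,\rho,u)-J(t,x,\rho,u')|\le K|u-u'|$.
\end{itemize}

\begin{remark}\label{compare}
These conditions are taken from \cite{BHK}. Our (A1) corresponds to their (A1),
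(A4) and (B3). As worded, their (A4) asks only that the second derivative
exist. Their proofs also use a uniform bound for it, together with Taylor's
formula (see Propositions 3.5, 3.6 and Lemma 4.7 there), and we have made both
explicit. Example~\ref{ex2} shows that without the bound no power rate holds.
Our (A2) follows from assumptions iii) and iv) of their Theorem 5.7, with $M$
equal to the last factor in \eqref{old}. For $\nu$, our (A3) is part of their
(A3). For $J$ it follows from their (B6): the bounded function $J+\Ab V$ has a
bounded Hessian in $u$ on their convex control set, so it is uniformly
Lipschitz continuous in $u$, and so is $\Ab V$.
\end{remark}

Dividing $J$ and $V^T$ by $M$ divides all payoffs by $M$ and preserves (A3).
\emph{We therefore take $M=1$, except in the statement of
Theorem~\ref{main} and in the examples.}

For $\xb=(x_1,\dots,x_N)\in\RR^{Nd}$ put
$\mu^N(\xb)=\frac1N\sum_j\delta_{x_j}$. Let $\sigma_j^y\xb$ be $\xb$ with $x_j$
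replaced by $y$, and define
\[
 D_j^yf(\xb)=f(\sigma_j^y\xb)-f(\xb),\qquad
 \Ab_j[t,\rho,u]f(\xb)=\int D_j^yf(\xb)\,\nu(t,x_j,\rho,u,dy).
\]
A \emph{strategy} is a predictable $U$-valued functional of the path of
$\Xb=(X^1,\dots,X^N)$. For player $j$, a feedback law $\gamma\in\UU$ stands for
the strategy $\gamma(t,X^j_{t-})$. Given strategies $u^1,\dots,u^N$, the
process is constructed from independent Poisson clocks of rate $K$. When clock
$j$ rings, player $j$ jumps according to the sub-probability measure
$K^{-1}\nu(t,X^j_{t-},\mu^N_{t-},u^j_t)$, and stays put with the remaining
probability. Compensating the jumps gives Dynkin's formula
\begin{equation}\label{dynkin}
 \EE f_T(\Xb_T)-\EE f_0(\Xb_0)=\EE\int_0^T
 \Bigl(\partial_tf_t+\sum_j\Ab_j[t,\mu^N_t,u^j_t]f_t\Bigr)(\Xb_t)\,dt .
\end{equation}
Here and below, $f$ and $\partial_tf$ are bounded Borel functions related by
$f_t=f_T-\int_t^T\partial_sf_s\,ds$. The formula holds in the same way for any
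other bounded jump kernel and any starting time.

We close the section with the replacement lemma.

\begin{lemma}\label{average}
Let $G:\RR^{Nd}\times\PP\to\RR$ be measurable, and suppose that for all $\xb$,
$y$ and $2\le k\le N$
\[
 \Norm{G(\xb,\cdot)}_{C^2}\le b,\qquad
 \Norm{G(\sigma_k^y\xb,\cdot)-G(\xb,\cdot)}_{C^2}\le b/N .
\]
Let $\Yb=(Y^1,\dots,Y^N)$ have independent components with laws
$p_1,\dots,p_N$, and put $\bar p=\frac1N\sum_kp_k$. Then for every $\rho\in\PP$
\[
 \bigl|\EE\bigl[G(\Yb,\mu^N(\Yb))-G(\Yb,\rho)\bigr]\bigr|
 \le b\bigl(6/N+\Norm{\bar p-\rho}^*\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{T1} we may take $\rho=\bar p$. The probability measures
\[
 \rho_k=\frac1N\Bigl(\sum_{i\le k}\delta_{Y^i}+\sum_{i>k}p_i\Bigr)
\]
lead from $\rho_0=\bar p$ to $\rho_N=\mu^N(\Yb)$ in steps
$\zeta_k=(\delta_{Y^k}-p_k)/N$ of norm at most $2/N$. Put
$\Delta_k=G(\Yb,\rho_k)-G(\Yb,\rho_{k-1})$. Then $|\Delta_1|\le2b/N$.

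For $k\ge2$ let $F=G(\sigma_k^0\Yb,\cdot)$. By \eqref{T1}, applied to
$F-G(\Yb,\cdot)$, the increment $\Delta_k$ differs from
$F(\rho_{k-1}+\zeta_k)-F(\rho_{k-1})$ by at most $2b/N^2$. By \eqref{T2}, the
latter differs from $(\db F(\rho_{k-1};\cdot),\zeta_k)$ by at most $2b/N^2$.
Neither $F$ nor $\rho_{k-1}$ involves $Y^k$, so this linear term vanishes on
integrating over $Y^k$. Thus $|\EE\Delta_k|\le4b/N^2$, and we sum over $k$.
\end{proof}

\section{Backward Equations in the Space of Configurations}

From now on Hypothesis A holds and player $1$ is tagged. In this section
$\Gamma\in\UU$ is arbitrary, and $C$ denotes constants that depend only on $K$
and $T$.

For $S\subset\{2,\dots,N\}$ and points $y_i$, $i\in S$, let $D_S$ be the
product of the commuting operators $D_i^{y_i}$, and $\sigma_S$ the composition
of the maps $\sigma_i^{y_i}$. For $S=\emptyset$ both are the identity. We
measure the influence of the opponents on a function $f$ by
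\[
 [f]_r=\max_{|S|\le r}\ N^{|S|}\sup_{(y_i)}\Norm{D_Sf}_\infty,\qquad r=1,2 .
\]
Suppressing $t$ in the notation, we put
\begin{align*}
 L_jf(\xb)&=\Ab_j[t,\mu^N(\xb),\Gamma(t,x_j)]f(\xb),\qquad
   L=L_2+\dots+L_N,\\
 Q_uf(\xb)&=J(t,x_1,\mu^N(\xb),u)+\Ab_1[t,\mu^N(\xb),u]f(\xb).
\end{align*}
For $\gamma\in\UU$ we write $Q_\gamma f(\xb)$ for $Q_uf(\xb)$ with
$u=\gamma(t,x_1)$. By (A3),
\begin{equation}\label{Qlip}
 \Norm{Q_uf-Q_{u'}f}_\infty\le K(1+2\Norm{f}_\infty)\,|u-u'| .
\end{equation}

Consider a kernel $q_j(\xb,dy)=\nu(t,x_j,\mu^N(\xb),\gamma(t,x_j),dy)$ with
$\gamma\in\UU$. For $|S|\le2$ and $j\notin S$, the product rule for differences
reads
\begin{equation}\label{leibniz}
 D_S\int D_j^yf(\xb)\,q_j(\xb,dy)
 =\sum_{R\subset S}\int\bigl(D_{S\setminus R}D_j^yf\bigr)(\sigma_R\xb)\,
   (D_Rq_j)(\xb,dy).
\end{equation}
A coordinate $x_i$ with $i\ne j$ enters $q_j$ only through $\mu^N(\xb)$, and
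changing it moves this measure by at most $2/N$. So (A1), \eqref{T1} and
\eqref{T3} give
\begin{equation}\label{kernel}
 \Norm{D_Rq_j(\xb,\cdot)}^*\le K(2/N)^{|R|}.
\end{equation}
For the same reason, the functions $J(t,x_1,\mu^N(\xb),\gamma(t,x_1))$ and
$V^T(x_1,\mu^N(\xb))$ have norm $[\,\cdot\,]_2$ at most $4$. Since
$\Norm{D_{S\setminus R}D_1^yf}_\infty\le2\Norm{D_{S\setminus R}f}_\infty$, the
case $j=1$ of \eqref{leibniz} and \eqref{kernel} yields
\begin{equation}\label{Qbound}
 [Q_\gamma f]_r\le C\bigl(1+[f]_r\bigr),\qquad r=1,2,\quad\gamma\in\UU .
\end{equation}

We shall use backward equations of the form
\begin{equation}\label{back}
 \partial_tW_t+LW_t+h_t=0,\qquad W_T(\xb)=V^T(x_1,\mu^N(\xb)).
\end{equation}
The main case is $h_t=Q_\gamma W_t$. Then $W$ is the expected payoff of player
$1$ when she uses $\gamma$ and the others use $\Gamma$. As $L$ and $Q_\gamma$
are Lipschitz continuous in the supremum norm, uniformly in $t$, Picard
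iteration provides a unique bounded Borel solution.

\begin{proposition}\label{influence}
Let $r\in\{1,2\}$ and $b\ge1$. If $W$ solves \eqref{back} and
$[h_t]_r\le c\,(b+[W_t]_r)$ for all $t$, then $[W_t]_r\le C'b$ for all $t$,
where $C'$ depends only on $c$, $K$ and $T$.
\end{proposition}

\begin{proof}
The function $a(t)=[W_t]_r$ is finite and continuous, because $W$ and
$\partial_tW$ are bounded. Fix $S$ with $|S|\le r$ and the points $y_i$. We
apply $D_S$ to each term $L_jW_t$, $j\ge2$.

If $j\notin S$, the term $R=\emptyset$ in \eqref{leibniz} is $L_jD_SW_t$. There
are at most three other terms. Each contains a difference of $W_t$ of order
$|S|-|R|+1\le r$, and so by \eqref{kernel} it is bounded by
$4Ka(t)N^{-|S|-1}$.

If $j\in S$, put $S'=S\setminus\{j\}$. Then
$\Norm{D_SL_jW_t}_\infty\le2\Norm{D_{S'}L_jW_t}_\infty$. Formula
\eqref{leibniz} for $S'$ has at most two terms, and each is bounded by
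$2Ka(t)N^{-|S|}$.

There are fewer than $N$ indices of the first kind and at most two of the
second. Hence
\[
 \partial_tD_SW_t+\sum_{j\ge2,\ j\notin S}L_jD_SW_t+e_t=0,\qquad
 \Norm{e_t}_\infty\le(c+20K)\bigl(b+a(t)\bigr)N^{-|S|}.
\]
The sum of the $L_j$ in this equation generates a jump process. Dynkin's
formula for that process gives
$\Norm{D_SW_t}_\infty\le\Norm{D_SW_T}_\infty+\int_t^T\Norm{e_s}_\infty\,ds$.
Multiplying by $N^{|S|}$ and taking suprema, we obtain
\[
 a(t)\le4+(c+20K)\int_t^T\bigl(b+a(s)\bigr)\,ds .
\]
The claim follows from Gronwall's lemma.
\end{proof}

\section{Optimal Control for a Single Player}

As in assumption vi) of \cite[Theorem 5.7]{BHK}, a consistent solution of the
limiting game is given. We write $\Gamma(t,x)$ for the feedback denoted there
by $\Gamma(t,x;\mu_t)$.

\medskip\noindent{\bf Hypothesis B}\nopagebreak

\smallskip\noindent
A measurable flow $\mu_t\in\PP$, a feedback law $\Gamma\in\UU$ and a bounded
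Borel function $V$ satisfy:
\begin{itemize}
\item (B1) the kinetic equation: for all bounded Borel functions $g$,
\[
 (g,\mu_t)=(g,\mu_0)
   +\int_0^t\bigl(\Ab[s,\mu_s,\Gamma(s,\cdot)]g,\mu_s\bigr)\,ds;
\]
\item (B2) the HJB equation, with the maximum attained at $u=\Gamma(t,x)$:
\[
 \partial_tV_t(x)
 +\max_{u\in U}\bigl\{J(t,x,\mu_t,u)+\Ab[t,\mu_t,u]V_t(x)\bigr\}=0,
 \qquad V_T=V^T(\cdot,\mu_T).
\]
\end{itemize}
Since (B1) is an identity between finite signed measures, it suffices to know
it for continuous $g$ vanishing at infinity.

For $\gamma\in\UU$ let $Y^1$ be the jump process with generator
$\Ab[t,\mu_t,\gamma(t,\cdot)]$ and $Y^1_0=X^1_0$. Its payoff is
\[
 v(\gamma)=\EE\Bigl[\int_0^TJ(t,Y^1_t,\mu_t,\gamma(t,Y^1_t))\,dt
   +V^T(Y^1_T,\mu_T)\Bigr].
\]
Let $\Lambda_t$ be the transition kernel from time $0$ to time $t$ in the case
$\gamma=\Gamma$.

\begin{lemma}\label{limit}
Under Hypothesis B, $v(\gamma)\le v(\Gamma)$ for all $\gamma\in\UU$, and
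$\mu_t=\mu_0\Lambda_t$.
\end{lemma}

\begin{proof}
Dynkin's formula for $V_t(Y^1_t)$ and (B2) give $v(\gamma)\le\EE V_0(X^1_0)$,
with equality for $\gamma=\Gamma$. The curves $\mu_t$ and $\mu_0\Lambda_t$
solve the same linear forward equation, whose generator
$\Ab[t,\mu_t,\Gamma(t,\cdot)]$ has norm at most $2K$. By Gronwall's lemma in
the norm $\Norm{\cdot}^*$ they coincide.
\end{proof}

\section{Law of Large Numbers: the $\epsilon$-Nash Property}

Let Hypotheses A and B hold. We fix strategies $u^1,\dots,u^N$ which follow
$\Gamma$ up to an error $\epsilon(N)\ge0$:
\begin{equation}\label{near}
 |u^j_t-\Gamma(t,X^j_{t-})|\le\epsilon(N)
 \quad\text{for all $j$, all $t$ and all paths.}
\end{equation}
Let $V^N(\beta)$ be the payoff \eqref{payoff} of player $1$ when she uses the
strategy $\beta$ and every player $j\ge2$ uses $u^j$. For the two lemmas we
assume that
\begin{equation}\label{init}
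 X^1_0,\dots,X^N_0\ \text{ are independent and }\
 \Norm{\EE\mu^N_0-\mu_0}^*\le k_1/N .
\end{equation}
Constants $C$ may now also depend on $k_1$. We evaluate a solution of
\eqref{back} twice, first along the game and then along independent players.

\begin{lemma}\label{game}
Let $W$ solve \eqref{back} with $[W_t]_1\le b$ for all $t$. For every strategy
$\beta$, with corresponding process $\Xb$,
\[
 \Bigl|V^N(\beta)-\EE W_0(\Xb_0)
  -\EE\int_0^T(Q_{\beta_t}W_t-h_t)(\Xb_t)\,dt\Bigr|\le KTb\,\epsilon(N).
\]
\end{lemma}

\begin{proof}
By \eqref{dynkin} and \eqref{back}, the expression inside the absolute value
equals
\[
 \sum_{j\ge2}\EE\int_0^T
 \bigl(\Ab_j[t,\mu^N_t,u^j_t]W_t-L_jW_t\bigr)(\Xb_t)\,dt .
\]
By (A3) and \eqref{near}, each integrand is at most $K\epsilon(N)\,b/N$ in
absolute value, except at the finitely many jump times.
\end{proof}

Given $\gamma\in\UU$, put $\gamma_1=\gamma$ and $\gamma_j=\Gamma$ for $j\ge2$.
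Let $\Yb=(Y^1,\dots,Y^N)$ consist of independent jump processes with generators
$\Ab[t,\mu_t,\gamma_j(t,\cdot)]$, started at $\Yb_0=\Xb_0$.

\begin{lemma}\label{independent}
Let $W$ solve \eqref{back} with $[W_t]_2\le b$ for all $t$, where $b\ge1$. For
every $\gamma\in\UU$,
\[
 \Bigl|v(\gamma)-\EE W_0(\Xb_0)
  -\EE\int_0^T(Q_\gamma W_t-h_t)(\Yb_t)\,dt\Bigr|\le\frac{Cb}N .
\]
\end{lemma}

\begin{proof}
Define
\[
 G_t(\xb,\rho)=J(t,x_1,\rho,\gamma(t,x_1))
   +\sum_{j=1}^N\Ab_j[t,\rho,\gamma_j(t,x_j)]W_t(\xb).
\]
Equation \eqref{back} says that
$\partial_tW_t(\xb)=(Q_\gamma W_t-h_t)(\xb)-G_t(\xb,\mu^N(\xb))$. So by
Dynkin's formula for $W_t(\Yb_t)$, the expression inside the absolute value
equals
\begin{multline}\label{error}
 \EE\bigl[V^T(Y^1_T,\mu_T)-V^T(Y^1_T,\mu^N(\Yb_T))\bigr]\\
 +\int_0^T\EE\bigl[G_t(\Yb_t,\mu_t)-G_t(\Yb_t,\mu^N(\Yb_t))\bigr]\,dt .
\end{multline}
We check the assumptions of Lemma~\ref{average}. For $V^T(x_1,\rho)$ they are
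immediate. By (A1) and (A2),
\[
 \Norm{G_t(\xb,\cdot)}_{C^2}\le1+K\Bigl(2b+N\cdot\frac bN\Bigr)\le5Kb .
\]
Now let $D_k^y$, $k\ge2$, act on $\xb$ with $\rho$ held fixed. It annihilates
the term $J$ and commutes with the operators $\Ab_j$, $j\ne k$. Treating
$j=1$, $j=k$ and the remaining indices in turn, we get
\[
 \Norm{D_k^yG_t(\xb,\cdot)}_{C^2}
 \le K\Bigl(\frac{2b}N+\frac{2b}N+N\cdot\frac b{N^2}\Bigr)=\frac{5Kb}N .
\]
Finally, let $\bar p_t$ be the average of the laws of the $Y^j_t$. All
components but the first evolve by $\Lambda_t$, so $\bar p_t$ is within $2/N$
of $(\EE\mu^N_0)\Lambda_t$. A Markov kernel contracts $\Norm{\cdot}^*$, and
therefore \eqref{init} and Lemma~\ref{limit} give
$\Norm{\bar p_t-\mu_t}^*\le(k_1+2)/N$. Lemma~\ref{average} now bounds
\eqref{error} by $Cb/N$.
\end{proof}

\begin{definition}
A profile $(u^1,\dots,u^N)$ is an $\epsilon$-Nash equilibrium with respect to a
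class of strategies if no player can raise her payoff by more than $\epsilon$
by switching to a strategy of this class while the others keep theirs.
\end{definition}

\begin{theorem}\label{main}
Let $N\ge2$ and assume the following:
\begin{itemize}
\item[i)] Hypotheses A and B hold.
\item[ii)] The initial states satisfy $\Norm{\mu^N_0-\mu_0}^*\le k_1/N$ almost
surely, or they satisfy \eqref{init}.
\item[iii)] The profile $(u^1,\dots,u^N)$ satisfies \eqref{near}.
\end{itemize}
Then the profile is an $\epsilon$-Nash equilibrium with respect to the feedback
laws $\UU$, with
\begin{equation}\label{rate1}
 \epsilon=CM\Bigl(\frac1N+\epsilon(N)\Bigr),\qquad C=C(K,T,k_1).
\end{equation}
It is an $\epsilon$-Nash equilibrium with respect to all strategies, with
\begin{equation}\label{rate2}
 \epsilon=CM\Bigl(\sqrt{\frac{\log N}N}+\epsilon(N)\Bigr),\qquad
 C=C(K,T,k_1,U).
\end{equation}
\end{theorem}

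\begin{proof}
Take $M=1$. The first alternative in ii) reduces to \eqref{init} by
conditioning on $\Xb_0$, since deterministic states are independent. The
assumptions are invariant under relabelling, so it suffices to consider
player~$1$.

For $\gamma\in\UU$ let $W$ solve \eqref{back} with $h_t=Q_\gamma W_t$. By
\eqref{Qbound} and Proposition~\ref{influence}, $[W_t]_2\le C$. Let $\beta$ be
any strategy with $|\beta_t-\gamma(t,X^1_{t-})|\le\epsilon(N)$. The integral in
Lemma~\ref{independent} vanishes, and by \eqref{Qlip} the integral in
Lemma~\ref{game} is bounded by $C\epsilon(N)$. Hence
\begin{equation}\label{value}
 |V^N(\beta)-v(\gamma)|\le\eta,\qquad\eta:=C\bigl(1/N+\epsilon(N)\bigr).
\end{equation}
We apply this to the pairs $(u^1,\Gamma)$ and $(\gamma,\gamma)$. With
Lemma~\ref{limit} we obtain
\[
 V^N(u^1)\ge v(\Gamma)-\eta\ge v(\gamma)-\eta\ge V^N(\gamma)-2\eta ,
\]
which proves \eqref{rate1}. The first of these inequalities and
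Proposition~\ref{full} in the Appendix prove \eqref{rate2}.
\end{proof}

\begin{remark}\label{recover}
Both $1/N$ and $\sqrt{(\log N)/N}$ are $o(N^{-1/(2+d)})$ for every $d\ge1$.
Together with Remark~\ref{compare}, the theorem therefore gives the bound
\eqref{old} of \cite[Theorem 5.7]{BHK}. That theorem is displayed without a
constant factor, although the estimates leading to it carry one.
Example~\ref{ex1} shows that a factor is needed for fixed $N$. For the profile
$\Gamma$ itself we may take $\epsilon(N)=0$, and then \eqref{old} holds without
the factor for all large $N$. The proof applies unchanged to a game started at
a time $t_0>0$, provided ii) holds at $t_0$.
\end{remark}

\section{Appendix}

The proof of \eqref{rate1} is already complete. To obtain \eqref{rate2} we let
the tagged player observe everybody. Her optimal payoff corresponds to the
choice $h_t=\max_uQ_uW_t$ in \eqref{back}, but a maximum does not preserve
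bounds on second differences. We smooth it by the logarithm of a sum of
exponentials, a standard companion of Lindeberg's method, see \cite{Ch}. We
also use the exponential form of the bounded differences inequality
(\cite{McD}, see also the proof of Theorem 6.2 in \cite{BLM}): if $Z$ is a
measurable function of $n$ independent variables, and changing any one of them
changes $Z$ by at most $c$, then
\begin{equation}\label{mcd}
 \EE e^{Z}\le\exp\bigl(\EE Z+nc^2/8\bigr).
\end{equation}

\begin{proposition}\label{full}
Assume Hypotheses A (with $M=1$) and B, \eqref{near} and \eqref{init}. Then,
with $C=C(K,T,k_1,U)$, every strategy $\beta$ satisfies
\[
 V^N(\beta)\le v(\Gamma)+C\Bigl(\sqrt{\frac{\log N}N}+\epsilon(N)\Bigr).
\]
\end{proposition}

\begin{proof}
Choose a finite $1/N$-net $U_N\subset U$ with $\log|U_N|\le C\log N$. Put
$\tau=(N\log N)^{-1/2}\le1$ and
\[
 H(z)=\tau\log\sum_{u\in U_N}e^{z_u/\tau},\qquad z\in\RR^{U_N}.
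\]
Then $\max_uz_u\le H(z)\le\max_uz_u+C$. The gradient of $H$ is a probability
vector, and its Hessian is $1/\tau$ times the covariance form of this vector.
Thus $H$ is $1$-Lipschitz in the maximum norm, and in that norm
\begin{equation}\label{H2}
 |H(z+a+a'+e)-H(z+a)-H(z+a')+H(z)|\le|e|+|a|\,|a'|/\tau .
\end{equation}
By Picard iteration, \eqref{back} has a solution $W$ with $h_t=H(z_t)$, where
$z_t=(Q_uW_t)_{u\in U_N}$. By \eqref{Qbound}, $[h_t]_1\le C(1+[W_t]_1)$. So
Proposition~\ref{influence} gives $[W_t]_1\le C$, and hence $[Q_uW_t]_1\le C$.
Next use \eqref{H2} with $a=D_{\{i\}}z_t$, $a'=D_{\{k\}}z_t$ and
$e=D_{\{i,k\}}z_t$. Together with \eqref{Qbound} this gives
$[h_t]_2\le C(1/\tau+[W_t]_2)$, and Proposition~\ref{influence} yields
$[W_t]_2\le C/\tau$.

By \eqref{Qlip} we have $Q_uW_t\le h_t+C/N$ for all $u\in U$. Hence, by
Lemma~\ref{game},
\begin{equation}\label{upper}
 V^N(\beta)\le\EE W_0(\Xb_0)+C\bigl(1/N+\epsilon(N)\bigr).
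\end{equation}

The processes $Y^2,\dots,Y^N$ of Section~5 do not depend on the feedback of
player~$1$. Put $Z_u(t,x)=Q_uW_t(x,Y^2_t,\dots,Y^N_t)$. Order $U_N$, and let
$\gamma(t,x)$ be its first element which maximizes $\EE Z_u(t,x)$. Then
$\gamma\in\UU$. Jensen's inequality and \eqref{mcd} with $c=C/(\tau N)$ give
\[
 \EE h_t(x,Y^2_t,\dots,Y^N_t)
 \le\tau\log\sum_{u\in U_N}\EE e^{Z_u(t,x)/\tau}
 \le\EE Z_{\gamma(t,x)}(t,x)+C\Bigl(\tau\log N+\frac1{\tau N}\Bigr).
\]
Let $Y^1$ be controlled by this $\gamma$. It is independent of the other
components, so integrating in $x$ against the law of $Y^1_t$ bounds
$\EE(h_t-Q_\gamma W_t)(\Yb_t)$ from above by the last term.
Lemma~\ref{independent} with $b=C/\tau$ now gives
\[
 \EE W_0(\Xb_0)\le v(\gamma)+C\Bigl(\tau\log N+\frac1{\tau N}\Bigr)
 \le v(\Gamma)+C\sqrt{\frac{\log N}N}.
\]
Combining this with \eqref{upper} proves the claim.
\end{proof}

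The two examples below justify the points at which our statement is more
explicit than that of \cite{BHK}. In both, $d=1$, $U=[0,1]$, and all players
start at $0$. Let $\phi:\RR\to[0,1]$ be smooth and supported in
$(-\frac12,\frac12)$, with $\phi(0)=1$, and put $f(x)=\phi(x-1)$. Let $\chi$ be
a positive Schwartz function with $\chi(0)=\chi(1)=1$.

\begin{example}[The constant factor]\label{ex1}
Take $\nu=u\phi(x)\delta_1$, $J=\chi(x)\bigl((f,\rho)-u^2\bigr)$ and $V^T=0$.
Hypothesis B holds with $\mu_t=\delta_0$, $\Gamma=0$ and $V=0$, and the profile
$\Gamma$ pays $0$. A player who switches to $\gamma=\phi$ jumps to $1$ after an
exponential time of mean $1$, and earns at least $(T-1)/N-1$. For fixed $N$
this is unbounded in $T$, while $M$ does not depend on $T$.
\end{example}

\begin{example}[The bound on second derivatives]\label{ex2}
Let $T=1$, let $\lambda$ be the uniform law on $[2,3]$, and put
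$\mu_t=e^{-t}\delta_0+(1-e^{-t})\lambda$. With $\psi(a)=a^2/(1+a^2)$,
$s=e^{-1/t}$ and $\phi_s=s^{-1}\phi(\cdot/s)$, define $F(0,\rho)=0$ and
\[
 F(t,\rho)=t\int_2^3\psi\bigl((\phi_s*(\mu_t-\rho))(z)\bigr)\,dz .
\]
Then $|F|,|\db F|\le1$, and for every $(t,\rho)$ the derivative $\db^2F$ exists
and is continuous with compact support. Take
\[
 \nu=\phi(x)\bigl(\lambda+uF(t,\rho)\delta_1\bigr),\qquad
 J=-\chi(x)u^2,\qquad V^T=f(x).
\]
Since $F(t,\mu_t)=0$, Hypothesis B holds with $\Gamma=0$ and $V=f$, and the
profile $\Gamma$ pays $0$.

For $t\le t_N:=1/\log(4N)$ we have $(N+1)s\le\frac12$. So, for every $\xb$, at
least half of $[2,3]$ lies at distance more than $s/2$ from the end points and
from all the $x_j$. On that set $\phi_s*(\mu_t-\mu^N(\xb))$ equals
$(1-e^{-t})\int\phi$. Hence $F(t,\mu^N(\xb))\ge ct^3$ for some $c>0$. A player
who switches to $\gamma=a\phi$, with $a\in[0,1]$, therefore earns at least
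$c'at_N^4-a^2$, where $c'\in(0,1]$ does not depend on $N$. The choice
$a=c't_N^4/2$ gains at least a constant times $(\log N)^{-8}$, which decays
more slowly than any negative power of $N$.
\end{example}

\end{document}
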